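# ONE ENCOUNTER IS NOT ENOUGH: EXACT COSTS OF TASKWISE PREDICTION UNDER ARBITRARY NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lifelong learner that must cover every task at level $1-\alpha$ pays for the tasks it knows too little about. Anonymous (2026) computed this price under a hard query budget, assuming that one encounter reveals a task's response for good. We remove that assumption and let each task have an arbitrary distribution of inputs and responses. We identify a cost $\Lambda_{n,B}$ that lower-bounds every honest procedure at every configuration and reduces to the earlier cost in the noiseless model. For the probability of an infinite prediction set, it is the exact optimum at every configuration. Under noise, a single procedure cannot in general attain it everywhere. Our *pooled guard* comes within $O_\alpha(\log^2 n/n)$ everywhere after $n$ requests, for any number of tasks, frequencies and budget, and the order $1/n$ is unavoidable. Finally, we determine the budget that gives finite sets on all of $K$ unrelated noisy tasks. It is $\kappa(\alpha)K+\Theta_\alpha(\sqrt K)$, where $\kappa(\alpha)$ is explicit and within one of $1/(e\alpha)$. Nonadaptive queries need at least $(1/\alpha-1)K$.

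## 1 INTRODUCTION

Agents with persistent memory serve many recurring tasks, most of them rare. Average coverage says little about a rare task, so reliable prediction asks for

$$\mathbb P(Y\in C\mid J=j)\ge 1-\alpha\qquad\text{for every task }j. \tag{1}$$

Anonymous (2026, Theorem 3) found the exact cost $\Phi_{n,B}$ of (1) for a learner with $n$ past requests and $B$ proactive queries. Each task in that theorem has one fixed response, so it is either known completely or not at all.

Most recurring tasks vary from one request to the next. A cached response then has no coverage guarantee, and a second query to the same task has value. The noisy extensions in that paper (its Theorem 23 and Proposition 24) give rates or lower bounds for a latent response, and they expressly leave fresh noisy outcomes aside. *What does taskwise reliability cost when nothing is assumed about the noise?*

The standard remedy calibrates each task separately by conformal prediction (Vovk et al., 2005). It needs $1/\alpha-1$ observations of a task before its set is surely finite. We show that separate calibration is suboptimal even when the tasks are unrelated. A task can borrow a threshold from the other tasks and use its own observations only to check it. The exact cost is the cost of the best way to schedule these checks.

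**Contributions.**

1. **Exact Active Costs Under Arbitrary Noise**: We extend all four cost bounds of the noiseless theorem to arbitrary response distributions and determine the optimal vacuity at every configuration. The new cost can be close to one where the noiseless cost is zero (Section 3).
2. **One Procedure for All Configurations**: We construct a procedure that is optimal everywhere up to $O_\alpha(\log^2n/n)$. We prove that a loss of order $1/n$ is necessary and that separate calibration can lose a constant (Section 4).
3. **The Budget for Finite Sets**: We find its exact leading constant and the order of its second term. At 90% coverage, about $3.21$ adaptive queries per task suffice for large $K$, against $9$ nonadaptive ones (Section 5).

Section 6 states the limits of these results, and Section 7 credits earlier ideas. Appendix A maps the proofs.

## 2 PROBLEM FORMULATION: TASKWISE HONEST PREDICTION WITH NOISY RESPONSES

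**Tasks, observations, and queries.** There are $K$ tasks with known frequencies $\pi_j>0$ and known *sizes* $s_j\in\{1,2,\dots\}\cup\{\infty\}$. The response domain $\mathcal A$ is $\mathbb R$, $[-A,A]$, or $[M]$ with $M\ge2$.

- A task with $s_j=\infty$ is *noisy*. It has an arbitrary unknown law $a_j$ on $\mathcal X\times\mathcal A$, where $\mathcal X$ is a standard Borel input space. Every request or query draws a new independent *instance* $(X,Y)\sim a_j$.
- A task with $s_j<\infty$ is a *table*. Its instances are $(x,a_j(x))$ for $x\in[s_j]$, with arbitrary unknown responses. A request draws $x$ uniformly, and a query reveals an entry of the learner's choice.

The *configuration* is $a=(a_j)_j$. The model of Anonymous (2026) is the case $s_j=1$ for all $j$.

The learner sees a history of $n$ independent requests $(J_t,X_t,Y_t)$ with $J_t\sim\pi$. It then makes at most $B$ queries, which may be randomized and fully adaptive. We call the queries *nonadaptive* if their joint law with the historical task identities does not depend on $a$. The learner's record, including its coins, is $\mathcal T$. On an independent request $(J,X,Y)$ it returns a jointly measurable set $C=C(\mathcal T,J,X)\subseteq\mathcal A$.

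An instance is *resolved* once it has been seen. Let $n_j$ and $N_j$ count the resolved instances of task $j$ before and after the queries. The law of $\mathbf n=(n_j)_j$ does not depend on $a$. Given $\mathcal T$ and $J=j$, the test instance is unresolved with probability $u_j(N_j)$, where $u_j(k)=1-k/s_j$. For noisy tasks $u_j\equiv1$.

**Definition 1 (Taskwise coverage).** For $0<\alpha<1$, a procedure is *honest* if (1) holds under every configuration. The probability averages over the history, queries, coins and test instance.

**Prediction cost metrics.** We keep the three criteria of the noiseless theory, namely vacuity, length and cardinality:

$$V_a=\mathbb P_a\{\mathrm{Leb}(C)=\infty\},\qquad W_a=\mathbb E_a\mathrm{Leb}(C),\qquad S_a=\mathbb E_a|C|.$$

They apply to $\mathbb R$, $[-A,A]$ and $[M]$, respectively.

## 3 FUNDAMENTAL LIMITS UNDER ARBITRARY NOISE

Section 3.1 gives the exact cost, and Section 3.2 approximates it in closed form.

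### 3.1 ACTIVE COSTS: UNDETECTED EXCEPTIONS AND SAFE PLANS

Suppose that a fraction $\epsilon$ of the instances of task $j$ are exceptions. The probability that $k$ randomly resolved instances contain no exception, while the test instance is one, equals

$$h_j(k,\epsilon)=\begin{cases}\epsilon(1-\epsilon)^k,& s_j=\infty,\quad \epsilon\in[0,1],\\[2pt] \epsilon\binom{(1-\epsilon)s_j}{k}\big/\binom{s_j}{k},& s_j<\infty,\quad \epsilon\in\{0,1/s_j,\dots,1\}.\end{cases} \tag{2}$$

Here $0^0=1$. In both cases $h_j(k,\epsilon)\le\epsilon(1-\epsilon)^k$.

A *plan* uses $\mathbf n$ and independent coins to choose final counts $N_j$ and *commitments* $Z_j\in\{0,1\}$. It must satisfy $n_j\le N_j\le s_j$ and $\sum_j(N_j-n_j)\le B$ on every run. It is *safe at level $b$* if

$$\mathbb E[Z_j\,h_j(N_j,\epsilon)]\le b\qquad\text{for all }j\text{ and all }\epsilon\text{ allowed in (2)}. \tag{3}$$

Define

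$$\Lambda_{n,B}(\pi,b)=\min_{\text{plans safe at level }b}\ \sum_j\pi_j\,\mathbb E[u_j(N_j)(1-Z_j)]. \tag{4}$$

Safe plans form a nonempty compact convex set of finite dimension, so the minimum exists. We write $\Lambda=\Lambda_{n,B}(\pi,\alpha)$.

**The checked guard.** Fix a measurable nominal predictor $G(j,x)\subseteq\mathcal A$. Run an optimal plan, querying unresolved table entries in uniformly random order. On a resolved test instance, return its cached response. On an unresolved one, return $G(j,x)$ if $Z_j=1$ and $G$ covers every resolved instance of task $j$. Otherwise *fall back* to $\mathcal A$.

**Theorem 2 (Exact active costs under arbitrary noise).** *Let $n,B\ge0$, with any task sizes.*

*(i) Every honest procedure satisfies, at every configuration $a$,*

$$V_a\ge\Lambda,\qquad W_a\ge2A\Lambda,\qquad S_a\ge1-\alpha+(M-1)\Lambda. \tag{5}$$

*If its classification sets are nonempty, then $S_a\ge1+(M-1)\Lambda_{n,B}(\pi,\alpha_M)$, where $\alpha_M=M\alpha/(M-1)$.*

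*(ii) The checked guard is honest for every $G$. It falls back with probability exactly $\Lambda$ at every $a$ with $\mathbb P_a\{Y\in G(J,X)\}=1$.*

*(iii) At every configuration, the infimum of $V_a$ over honest procedures is $\Lambda$. If under $a$ the response lies almost surely in a Lebesgue-null set $G(J,X)$, the minimum of $W_a$ is $2A\Lambda$. If under $a$ the label is a function of $(J,X)$, the minimum expected number of wrong labels in $C$ is $(M-1)\Lambda$.*

Proved in Appendix B.2.

When every $s_j=1$, constraint (3) reads $\mathbb P(N_j=0,Z_j=1)\le b$. Then (4) minimizes $\sum_j\pi_j(\mathbb P(N_j=0)-b)_+$ over randomized query rules. This is $\Phi_{n,B}(\pi,b)$, since those rules realize exactly the polymatroid that defines it (Anonymous, 2026, Lemma 18). In that case an unresolved task has nothing to check, so $G=\varnothing$ attains both regression bounds at all configurations at once.

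### 3.2 QUERIES AS AN EFFECTIVE HISTORY LENGTH

Suppose all tasks are noisy. Put $\mu_j=e\alpha n\pi_j$ and $t_j(v)=\min\{1,e\alpha v\pi_j\}$. Let $\bar n$ be the largest $v\in[n,\infty]$ with

$$\sum_j t_j(v)\,\big(t_j(v)-\mu_j\big)_+\le e\alpha B.$$

**Proposition 3 (Closed-form approximation).** *With $\Lambda^\circ=\sum_j\pi_j(1-e\alpha\bar n\pi_j)_+$,*

$$\Lambda^\circ-\sqrt{e\alpha}-e\alpha\ \le\ \Lambda\ \le\ \Lambda^\circ+e\alpha+\max_j\pi_j.$$

Proved in Appendix B.3.

Up to these errors, optimal queries act like a history of length $\bar n$. For uniform $\pi$ and $n=0$, we get $\Lambda^\circ=(1-\sqrt{e\alpha B/K})_+$. At $B=K$ the noiseless cost is zero, whereas $\Lambda\to1$ as $\alpha\to0$.

## 4 FROM A POINTWISE OPTIMUM TO A SINGLE PROCEDURE

Theorem 2 attains $\Lambda$ with a nominal predictor suited to the configuration. We now learn that predictor from the same history that drives the plan.

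### 4.1 BORROWING A THRESHOLD FROM UNRELATED TASKS

Fix any measurable real score $\sigma(j,x,y)$, such as $|y|$ or the residual of a pretrained model. Let $R$ be the largest score in the history. Let $R_{-j}$ be the largest historical score outside task $j$, with $\max\varnothing=-\infty$. Put $G_R(j,x)=\{y:\sigma(j,x,y)\le R\}$ and

$$d=\lceil\log_2n\rceil,\qquad L=\min\{B,\lceil\alpha^{-1}\ln n\rceil\}.$$

Call task $j$ *light* if $\pi_j<1/(\alpha n)$, and *heavy* otherwise.

The difficulty is that the borrowed threshold and the query allocation depend on the same history, while (3) protects only against an independent threshold. We show that the history is a few edits away from one that is independent of the threshold. We then make the plan insensitive to those edits.

**Algorithm 1** Pooled guard

1. Take an optimal plan and drop its queries to heavy tasks. Whenever it gives a light task more than $L$ queries, give it $L$ and set $Z_j=1$.
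2. Replace this plan by the rule of Lemma 8. Execute the actions of the stable light tasks, querying table entries in random order. Unstable tasks get no queries and $Z_j=0$.
3. Keep each commitment independently with probability $\alpha/(\alpha+3/n)$.
4. On a resolved test instance, return the cached response. Otherwise return $G_R(j,x)$ if $j$ is heavy, or if $Z_j=1$ and all resolved scores of task $j$ are at most $R_{-j}$. In the remaining cases fall back to $\mathcal A$.

**Theorem 4 (Near-optimality at all configurations at once).** *Let $n>1/\alpha$. Algorithm 1 is honest, and its queries are nonadaptive and obey the hard budget. At every configuration it falls back with probability at most $\Lambda+\delta$, where*

$$\delta=\frac{(4d+1)L+5}{\alpha n}. \tag{6}$$

*In particular, with $\mathcal A=\mathbb R$ and $\sigma=|y|$, it satisfies $\Lambda\le V_a\le\Lambda+\delta$ for every $a$.*

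Proved in Appendix C.3.

The loss is $O(\log^2n/(\alpha^2n))$, uniformly in $K$, $\pi$, $B$ and the task sizes. Without queries it is $5/(\alpha n)$.

### 4.2 THE LOSS AND THE POOLING ARE BOTH NECESSARY

Call a procedure without queries *separate* if its set for task $j$ uses no inputs or responses of other tasks. Per-task conformal prediction with a fixed score is separate.

**Theorem 5 (Limits of simultaneous attainment).** *Let $\alpha\le1/4$, $n>1/\alpha$ and $B=0$. Take $K=\lfloor e\alpha n\rfloor$ equally frequent noisy tasks. Then $\Lambda=0$, and*

$$\frac1{28\alpha n}\ \le\ \inf_{\text{honest}}\ \sup_aV_a\ \le\ \frac5{\alpha n}.$$

*Every honest separate procedure has $\sup_aV_a\ge1/10$.*

Proved in Appendix D.2.

## 5 FINITE PREDICTION SETS ON EVERY TASK

Take $K$ noisy tasks, $\mathcal A=\mathbb R$, and no history. Let $B^*$ be the least budget for which some honest procedure has $V_a=0$ at every $a$. Let $B^{\rm na}$ be the least such budget with nonadaptive queries.

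Let $g(v,\epsilon)$ be the linear interpolation of $k\mapsto\epsilon(1-\epsilon)^k$ to real $v\ge0$, and set $g(v)=\max_{\epsilon\in[0,1]}g(v,\epsilon)$. Define $\kappa=\kappa(\alpha)$ by $g(\kappa)=\alpha$.

**Theorem 6 (Budget for finite sets).** *The constant $\kappa$ is well defined, and $|\kappa-1/(e\alpha)|\le1$. For fixed $\alpha$ and $K\to\infty$,*

$$B^*=\kappa K+\Theta(\sqrt K).$$

*For every $K$, $B^{\rm na}\ge(1/\alpha-1)K$, with equality when $1/\alpha$ is an integer.*

Proved in Appendix D.3.

In the noiseless model, adapting queries to responses brings no gain. Here it saves a factor tending to $e$ as $\alpha\to0$, and two rounds suffice. At $\alpha=0.1$ we have $\kappa\approx3.21$. The proof also gives $B^*\le4K+55$ for every $K$ at that level, while $B^{\rm na}=9K$.

## 6 DISCUSSION: WHAT IS EXACT AND WHAT REMAINS OPEN

The optimal vacuity is determined at every configuration. The length and cardinality bounds also hold everywhere, but we prove sharpness only at the configurations named in Theorem 2(iii). There, the optimal $S_a$ is determined to within $\alpha$. Under diffuse noise even an oracle needs sets of positive size, and $\Lambda$ does not include that cost.

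The sets of the pooled guard are finite for $\sigma=|y|$, but they can be long when scores differ greatly across tasks. With queries, we do not know whether the logarithms or the second factor $1/\alpha$ in (6) are needed. We assume known frequencies and a single prediction time, and we make no claim about the running time of Algorithm 1.

## 7 RELATED WORK

**Taskwise coverage and conformal prediction.** Anonymous (2026) is the closest work. We take from it the three costs, the hard-budget model, the coupling of adaptive transcripts, and the passage from inclusion probabilities to infinite length. Contamination lower bounds go back to Bahadur and Savage (1956); see also Barber et al. (2021) and Tibshirani et al. (2026). The requirement of $1/\alpha-1$ observations per group comes from the rank argument (Wilks, 1941; Vovk et al., 2005), and it persists in group-conditional risk control (Aldirawi and Guo, 2026). Ding et al. (2023) pool classes and guarantee coverage for clusters. Hoff (2023) brings outside information into a conformal score, which leaves the rank requirement in place. Han et al. (2026) determine the order of the nonadaptive label cost of estimating all classwise thresholds accurately, a different target.

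**Acceptance sampling and randomness predictors.** Neither the function (2) nor the constant $e$ is new. The function is the average outgoing quality of zero-defect inspection (Dodge and Romig, 1959). Vovk (2025a) uses it for prediction and obtains the level $k^k/(k+1)^{k+1}$ from $k$ calibration points. For one noisy task with fixed sample size, our check is that of his binary predictor. His thresholds are fixed before calibration, and he observes that the full factor $e$ is rarely gained. Vovk (2025b) shows that $e$ also limits the average gain in e-prediction. Our contributions are optimality among all procedures under random counts and a shared adaptive budget, and the proof that many tasks make the gain available at every configuration.

**Allocation, stability, and scale-free priors.** Lemma 8 decomposes marginals into greedy rules, as is done for reduced-form auctions (Cai et al., 2011; Alaei et al., 2012). Withholding unstable decisions follows the idea of propose-test-release (Dwork and Lei, 2009). Lemma 10 is a discrete relative of the priors under which only ranks are informative (Hill, 1968; Gnedin, 1994).

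## 8 CONCLUSION

The cost of taskwise honesty has an exact description without any assumption on the noise. It is governed by exceptions that a task's own observations fail to reveal, of which an unobserved task is the extreme case. Unrelated tasks can supply one another's thresholds, and this lets one procedure approach the optimal vacuity at every configuration.

## A PROOF MAP AND ELEMENTARY FACTS

| Statement | Main tools | Proved in |
|---|---|---|
| Theorem 2 | Decoy responses (Lemma 7) | B.2 |
| Proposition 3 | Jensen's inequality and rounding | B.3 |
| Theorem 4 | Stable rules (Lemma 8), decoupling (Lemma 9) | C.3 |
| Theorems 5 and 6 | A ladder of laws (Lemma 10) | D.2, D.3 |

We use three facts. First, for real $k>0$,

$$\frac1{e(k+1)}\le\max_{\epsilon\in[0,1]}\epsilon(1-\epsilon)^k\le\max_{\epsilon\ge0}\epsilon e^{-k\epsilon}=\frac1{ek}. \tag{7}$$

The left inequality takes $\epsilon=1/(k+1)$ and also holds at $k=0$.

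Second, the last of $k+1$ i.i.d. real variables strictly exceeds the others with probability at most $1/(k+1)$. We call this the *rank bound*.

Third, suppose $(N_j,Z_j)$ is chosen from $\mathbf n$ and independent coins, and table entries are queried in random order. Given $(\mathbf n,N_j,Z_j)$, the resolved instances are i.i.d. for a noisy task. For a table they form a uniform $N_j$-subset, by symmetry. Hence, for any fixed set of exceptions with probability $\epsilon$ in task $j$,

$$\mathbb P(Z_j=1,\ \text{no resolved exception},\ \text{test is an exception}\mid J=j)=\mathbb E[Z_jh_j(N_j,\epsilon)]. \tag{8}$$

## B PROOFS OF FOUNDATIONAL RESULTS

### B.1 Decoys and indistinguishability

Attach to every instance a *decoy* response $Y'$, drawn independently from a kernel that may depend on $(j,x,y)$. The learner does not see the decoys. Let $\mathcal U$ be the event that the test instance is unresolved, and put

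$$z_j=\mathbb P_a(Y'\notin C\mid\mathcal T,\ J=j,\ \mathcal U),$$

with $z_j=0$ if $N_j=s_j$.

**Lemma 7.** *For every honest procedure, configuration and decoy kernel, $\mathbb E_a[z_jh_j(N_j,\epsilon)]\le\alpha$ for all $j$ and all allowed $\epsilon$. Consequently $\mathbb P_a(Y'\in C,\ \mathcal U)\ge\Lambda$.*

*Proof.* Fix $j$ and $\epsilon$, and condition on $J=j$. Mark instances of task $j$ independently of everything else. In a table, mark a uniform subset of size $\epsilon s_j$. In a noisy task, mark each draw independently with probability $\epsilon$.

The *altered run* uses the same requests, query streams and coins, but replaces each marked response by its decoy. For a table, this is a mixture of runs under fixed configurations. For a noisy task, it is a run under the law $(1-\epsilon)a_j+\epsilon\,\mathrm{Law}(X,Y')$. In either case its error probability is at most $\alpha$.

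Condition on the original run, the test instance and the decoys. On $\mathcal U$, the probability that the test instance is marked and none of the $N_j$ resolved instances is marked equals $h_j(N_j,\epsilon)/u_j(N_j)$. On this event, induction over the queries shows that the two runs have the same transcript. They therefore return the same set, and the altered run errs if $Y'\notin C$. Given $\mathcal T$, the event $\mathcal U\cap\{Y'\notin C\}$ has probability $u_j(N_j)z_j$. Multiplying and averaging proves the first claim.

Now draw $Z_j\sim\mathrm{Bernoulli}(z_j)$ given $\mathcal T$. The conditional law of $(N_j,Z_j)_j$ given $\mathbf n$, under $a$, defines a plan. It is safe by the first claim. Its cost is $\sum_j\pi_j\mathbb E_a[u_j(N_j)(1-z_j)]=\mathbb P_a(Y'\in C,\mathcal U)$. □

### B.2 The exact costs

*Proof of Theorem 2.* (i) Decoys uniform on $[-A,A]$ give $W_a\ge2A\Lambda$. Decoys uniform on $[-m,m]$ give

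$$\mathbb E_a\frac{\mathrm{Leb}(C\cap[-m,m])}{2m}\ge\Lambda.$$

The ratio is at most one, and it tends to zero as $m\to\infty$ when $C$ has finite length. Reverse Fatou gives $V_a\ge\Lambda$.

Decoys uniform on $[M]\setminus\{Y\}$ give $\mathbb E_a|C\setminus\{Y\}|\ge(M-1)\Lambda$. Adding $\mathbb P_a(Y\in C)\ge1-\alpha$ completes (5).

For nonempty sets, take decoys uniform on $[M]$. Then $z'_j=Mz_j/(M-1)$ lies in $[0,1]$, and commitments drawn with these probabilities form a plan safe at level $\alpha_M$. Moreover,

$$\mathbb E_a\big[|C|-1\mid\mathcal T,J=j,\mathcal U\big]=(M-1)(1-z'_j).$$

Since $|C|\ge1$ off $\mathcal U$, averaging gives the nonempty bound.

(ii) Under any configuration, call an instance an exception if $G$ does not cover it. By (8) and (3), the error on task $j$ is at most $\alpha$. If exceptions have probability zero, every check passes, and the fallback probability is the objective in (4).

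(iii) With $G=[-r,r]$, the vacuity is at most $\Lambda$ plus the probability that some revealed response lies outside $[-r,r]$. The queries do not depend on $r$, so that probability tends to zero as $r\to\infty$. For the other claims, apply (ii) with the stated null set or the true singleton. The matching lower bounds were proved in (i). □

### B.3 The closed-form approximation

*Proof of Proposition 3.* Call $t\in[0,1]^K$ *feasible* if $\sum_jt_j(t_j-\mu_j)_+\le e\alpha B$. We first show that $\Lambda^\circ$ is the minimum of $\sum_j\pi_j(1-t_j)$ over feasible $t$.

This is clear if $\bar n=\infty$. If $\bar n=0$, then $n=B=0$ and only $t=0$ is feasible. Otherwise the constraint is tight at $t(\bar n)$, and $\theta=e\alpha(2\bar n-n)$ is positive. The concave function $t\mapsto\theta\pi_jt-t(t-\mu_j)_+$ is maximized on $[0,1]$ at $t_j(\bar n)$. Summing over $j$ proves the claim.

*Lower bound.* Take a safe plan, and put $t_j=\mathbb EZ_j$ and $b_j=\mathbb E(N_j-n_j)$. If $t_j>0$, let $k=\mathbb E[N_j\mid Z_j=1]$. Jensen's inequality, (3) and (7) give $t_j\le e\alpha(k+1)$. Since $\mathrm{Var}(n_j)\le n\pi_j$, Cauchy–Schwarz gives $t_jk\le t_jn\pi_j+\sqrt{t_jn\pi_j}+b_j$. Thus

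$$t_j^2\le t_j\mu_j+\sqrt{e\alpha\,t_j\mu_j}+e\alpha b_j+e\alpha t_j.$$

Put $\zeta=\sqrt{e\alpha}+e\alpha$. Whenever $t_j\ge\mu_j$, we obtain $t_j(t_j-\zeta-\mu_j)\le e\alpha b_j$. As $\sum_jb_j\le B$, the vector $((t_j-\zeta)_+)_j$ is feasible. Hence $\Lambda^\circ\le\Lambda+\zeta$.

*Upper bound.* For feasible $t$, put $m_j=\lfloor(t_j-\mu_j)_+/(e\alpha)\rfloor$ and $t'_j=(t_j-e\alpha)_+$. Then $t'_j\le e\alpha(n\pi_j+m_j)$, and $t'$ lies in the polytope $\{z\in[0,1]^K:\sum_jm_jz_j\le B\}$. Each vertex of this polytope has at most one fractional coordinate.

Draw a vertex with mean $t'$, independently of the history, and round it down to $Z$. Set $N_j=n_j+Z_jm_j$. This plan obeys the budget, and by (7),

$$\mathbb E[Z_jh_j(N_j,\epsilon)]\le t'_j\,\epsilon\,e^{-(n\pi_j+m_j)\epsilon}\le\alpha.$$

Its cost is at most $\sum_j\pi_j(1-t_j)+e\alpha+\max_j\pi_j$. □

## C PROOFS FOR THE POOLED GUARD

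### C.1 Every plan has a stable version

The *action* of task $j$ is the pair $(m,z)=(N_j-n_j,Z_j)$. Count vectors below are those of positive probability.

**Lemma 8.** *Take a plan that gives each light task at most $L$ queries. There is a random rule, drawn independently of the data, that assigns actions to the light tasks at each count vector and declares some of them stable, with these properties.*

*(a) For each light $j$, the joint law of $n_j$ and its action is the same as under the plan.*

*(b) At every count vector, the stable tasks use at most $B$ queries in total, and at most $4dL+1$ light tasks are unstable.*

*(c) Suppose $j$ is stable at $\mathbf n$. If $n'_j=n_j$ and $\mathbf n'$ differs from $\mathbf n$ in at most $2d$ coordinates, then $j$ has the same action at $\mathbf n'$ as at $\mathbf n$.*

*Proof. Relaxation.* A *relaxed plan* gives each light task, at each $\mathbf n$, a distribution on actions with $0\le m\le\min\{L,s_j-n_j\}$. It requires only that the expected total number of queries given $\mathbf n$ be at most $B$. Its *profile* is the vector of probabilities $\mathbb P(n_j=k,\ \text{action of }j=(m,z))$. The profiles form a polytope that contains the profile of the given plan.

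Each vertex is the unique minimizer of a linear function, for a nonempty open set of coefficients $c_j(k,m,z)$. We may therefore choose the coefficients so that they are all distinct, and so that the ratios

$$\frac{c_j(k,m,z)-c_j(k,m',z')}{m'-m},\qquad m\ne m',$$

never coincide for different tasks.

*Price rules.* For $\theta\ge0$, let $\psi_j(k,\theta)$ be the action minimizing $c_j(k,m,z)+\theta m$, with ties resolved toward smaller $m$. This is a right-continuous step function of $\theta$. Its query count drops by at least one at each jump and is eventually zero. Different tasks never jump at the same price.

Let $D_{\mathbf n}(\theta)$ be the total query count of the actions $\psi_j(n_j,\theta)$. Put

$$\theta_{\mathbf n}(b)=\min\{\theta\ge0:D_{\mathbf n}(\theta)\le b\},$$

with value $\infty$ when $b<0$. The *price rule* plays $\psi_j(n_j,\theta_{\mathbf n}(B))$, with one exception. If this price is positive, the one task that jumps there mixes its two adjacent actions so that the expected total is $B$.

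Every action played minimizes $c_j+\theta_{\mathbf n}(B)m$, and the budget is tight whenever the price is positive. The price rule therefore minimizes the linear function at each $\mathbf n$, so its profile is the chosen vertex. Write the given profile as a mixture of vertices and draw the corresponding price rule. This proves (a).

*Stability.* Put $w=2dL$ and $\mathcal W=[\theta_{\mathbf n}(B+w),\ \theta_{\mathbf n}(B-w)]$. Declare $j$ stable if $\psi_j(n_j,\cdot)$ has no jump in $\mathcal W$.

If $\mathbf n'$ differs from $\mathbf n$ in at most $2d$ coordinates, then $|D_{\mathbf n'}-D_{\mathbf n}|\le w$ at every price. Hence $\theta_{\mathbf n'}(B)\in\mathcal W$. This also holds for $\mathbf n'=\mathbf n$, and (c) follows.

Stable tasks do not mix, so they use at most $D_{\mathbf n}(\theta_{\mathbf n}(B))\le B$ queries. If $L=0$, there are no jumps. Otherwise, $B-w<D_{\mathbf n}\le B+w$ on $\mathcal W$ minus its right endpoint. There are thus at most $2w-1$ interior jumps and at most two at the endpoints. This proves (b). □

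### C.2 Decoupling a sample from its maximum

**Lemma 9.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. requests with largest score $R^*$. On a suitable probability space, there is a uniformly distributed index $\tau$ with $\sigma(\xi_\tau)=R^*$. There is also a sample $\tilde\xi$ with the law of $\xi$, independent of $R^*$, such that*

$$\mathbb P\big(\#\{t:\tilde\xi_t\ne\xi_t\}>d\big)\le2^{-d}.$$

*Proof.* Generate the score of $\xi_t$ as the quantile of a uniform variable $U_t$. Generate the request given its score from a second independent uniform. Let $\tau=\arg\max_tU_t$.

Draw fresh uniforms $U'_t$. Set $\tilde U_t=U'_t$ if $t=\tau$ or $U'_t>U_\tau$, and set $\tilde U_t=U_t$ otherwise. Given $(\tau,U_\tau)$, the other $U_t$ are i.i.d. uniform on $[0,U_\tau]$. So the $\tilde U_t$ are conditionally i.i.d. uniform on $[0,1]$, and hence independent of $U_\tau$. Generate $\tilde\xi$ from $\tilde U$ and the same second uniforms.

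More than $d$ changes force the $d$ largest of the $2n$ variables $U_t,U'_t$ all to be primed. This has probability at most $2^{-d}$. □

### C.3 Coverage and efficiency

*Proof of Theorem 4.* The queries depend only on which instances were requested and on coins, so they are nonadaptive. They obey the budget by Lemma 8(b).

*Truncation.* Step 1 does not increase the cost of any light task, because a truncated task commits. After that step,

$$\mathbb E[Z_jh_j(N_j,\epsilon)]\le\alpha+1/n. \tag{9}$$

For $\epsilon\le\alpha$, this follows from $h_j\le\epsilon$. For $\epsilon>\alpha$, truncated runs contribute at most $(1-\alpha)^L$. This is at most $1/n$, since truncation occurs only when $L<B$. By Lemma 8(a), the random price rule also satisfies (9) and has cost at most $\Lambda$ on the light tasks.

*Coverage of heavy tasks.* By the rank bound, the test score exceeds $R$ with probability at most $1/(n+1)$. The error given $J=j$ is therefore at most $1/((n+1)\pi_j)\le\alpha$.

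*Coverage of light tasks.* Fix a light $j$ and condition on $J=j$. Note that $\pi_j<1$. Generate the history from independent indicators $I_t\sim\mathrm{Bernoulli}(\pi_j)$. If $I_t=1$, draw a request from task $j$. If $I_t=0$, use $\xi_t$, where $\xi_1,\dots,\xi_n$ are i.i.d. requests conditioned to lie outside task $j$. Apply Lemma 9 to $\xi$, independently of all other randomness.

Define a *shadow run* that uses $\tilde\xi$ in place of $\xi$. It keeps the indicators, the drawn price rule, and the historical instances, query stream and test instance of task $j$. It executes the price rule's action for $j$ whether or not $j$ is stable. Its history has the correct law, and the whole shadow run is independent of $R^*$.

Ignore Step 3 for the moment. An error requires that $j$ is stable and commits, that its resolved scores are at most $R_{-j}$, and that the test score exceeds $R_{-j}$. We cover this event by three cases.

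1. *The samples $\xi$ and $\tilde\xi$ differ in more than $d$ places.* This has probability at most $2^{-d}\le1/n$.

2. *$I_\tau=1$.* Given the indicators, with $k=\sum_tI_t\ge1$, this has probability $k/n$. Given also $\xi$ and $\tau$, the threshold $R_{-j}$ is fixed. The $k$ historical requests of task $j$ and the test request are still i.i.d. By (7), the former all pass and the latter fails with probability at most $1/(ek)$. This case contributes at most $1/n$.

3. *$I_\tau=0$, and the samples differ in at most $d$ places.* Then $R_{-j}=R^*$. The two count vectors agree at $j$ and differ in at most $2d$ coordinates. By Lemma 8(c), the shadow run also commits and resolves the same instances of $j$. Their scores are at most $R^*$, and the test score exceeds $R^*$. Condition on $R^*$ and apply (8) to the shadow run, with scores above $R^*$ as exceptions. By (9), this shadow event has probability at most $\alpha+1/n$.

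The total is at most $\alpha+3/n$, and Step 3 reduces it to $\alpha$.

*Efficiency.* A fallback needs an unresolved test instance from a light task, together with one of five causes.

1. The task is stable and its action has $z=0$. This contributes at most $\Lambda$.
2. The task is unstable. This contributes at most $(4dL+1)/(\alpha n)$.
3. Step 3 removes the commitment. This contributes at most $3/(\alpha n)$.
4. A historical score of the task exceeds $R_{-j}$. At most one task has this property, so it contributes at most $1/(\alpha n)$.
5. We have $R_{-j}=R$, and a queried score of the task exceeds $R$.

For the last cause, condition on the history and the actions. Let $\epsilon_j$ be the probability that a new request from task $j$ scores above $R$. Each query to that task does so with probability at most $\epsilon_j/u_j(n_j)$. The test instance is then unresolved with probability $u_j(N_j)\le u_j(n_j)$. By the rank bound, this cause contributes at most $L\sum_j\pi_j\mathbb E\epsilon_j\le L/(n+1)$.

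The five contributions sum to at most $\Lambda+\delta$. The lower bound on $V_a$ is Theorem 2. □

## D PROOFS OF THE MINIMAX AND BUDGET RESULTS

### D.1 A ladder of response laws

In the lower bounds below, all tasks are noisy, $\mathcal A=\mathbb R$, and all inputs equal one fixed point. For a chosen task $j$, let $F$ indicate that its set has finite length. Let $N'$ count its resolved nonzero responses.

**Lemma 10.** *Fix an honest procedure, a task $j$, $\epsilon\in(0,1]$ and $\eta>0$. Give all other tasks the response zero. There is a finitely supported law $Q$ on $\mathbb R\setminus\{0\}$ such that, when task $j$ has response law $(1-\epsilon)\delta_0+\epsilon Q$,*

$$\epsilon\,\mathbb E\frac{F}{N'+1}\le\alpha+\eta.$$

*Proof.* Let $\eta'=\eta/3$ and $\rho=1-\gamma$, with $\gamma\in(0,1)$. For each integer $k\ge0$,

$$\sum_{v\ge1}\gamma\rho^{v-1+vk}=\frac{\gamma\rho^k}{1-\rho^{k+1}}\longrightarrow\frac1{k+1}\qquad(\gamma\to0).$$

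Choose $\gamma$ and $r$ so that the first $r$ terms sum to at least $1/(k+1)-\eta'$ for all $k\le n+B$.

We build laws $Q_i$ and write $\mathbb P_i$ for the run with $Q=Q_i$. Start with $y_0=1$ and $Q_0=\delta_{y_0}$. The average of $\mathbb P_i(F=1,\ y\in C)$ over $y\in[-T,T]$ tends to zero as $T\to\infty$. So there is a new nonzero point $y_{i+1}$ with

$$\mathbb P_i(F=1,\ y_{i+1}\in C)\le\eta'.$$

Set $Q_{i+1}=\rho Q_i+\gamma\delta_{y_{i+1}}$.

For $l<i$, the restriction of $Q_i$ to $\{y_0,\dots,y_l\}$ is $\rho^{i-l}Q_l$. On transcripts whose nonzero responses lie in that set, we therefore have $d\mathbb P_i=\rho^{(i-l)N'}d\mathbb P_l$. This holds for adaptive queries, because the query rule contributes the same factors to both likelihoods. Under $\mathbb P_i$, the test response of task $j$ equals $y_{l+1}$ with probability $\epsilon\gamma\rho^{i-l-1}$. These probabilities sum to at most one, so honesty gives

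$$\alpha+\eta'\ \ge\ \epsilon\sum_{l=0}^{i-1}\gamma\rho^{i-l-1}\,\mathbb E_l\big[F\rho^{(i-l)N'}\big].$$

Sum over $i=1,\dots,m+r$, and keep only the terms with $l<m$ and $i-l\le r$. This yields

$$(m+r)(\alpha+\eta')\ \ge\ \epsilon\sum_{l=0}^{m-1}\Big(\mathbb E_l\frac F{N'+1}-\eta'\Big).$$

For large $m$, one of the laws $Q_l$ satisfies the claim. □

### D.2 The price of simultaneous attainment

*Proof of Theorem 5.* The plan $Z\equiv1$ is safe, since

$$\epsilon\,\mathbb E(1-\epsilon)^{n_j}=\epsilon(1-\epsilon/K)^n\le K/(en)\le\alpha.$$

So $\Lambda=0$, and Theorem 4 gives the upper bound.

Apply Lemma 10 with $\epsilon=1$, so that $N'=n_j$. By Cauchy–Schwarz,

$$(\mathbb EF)^2\le\mathbb E\frac F{n_j+1}\cdot\mathbb E(n_j+1)\le(\alpha+\eta)(n/K+1).$$

Since $K\ge2$ and $e\alpha n<K+1$, we have $\alpha(n/K+1)\le3/(2e)+1/4<0.81$. For small $\eta$, task $j$ therefore receives an infinite set with probability at least $1/10$. Thus $V_a\ge1/(10K)\ge1/(28\alpha n)$.

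For a separate procedure, the law of the set for task $j$ depends only on $a_j$. Giving every task its own unfavorable law yields $V_a\ge1/10$. □

### D.3 The budget for finite sets

*Proof of Theorem 6. The constant.* Each $g(\cdot,\epsilon)$ is convex, nonincreasing and $1$-Lipschitz, and so is $g$. By convexity and (7), $g(v)\ge1/(e(v+1))$ for all $v$, while $g(k)\le1/(ek)$ at positive integers. A positive convex function tending to zero is strictly decreasing. Since $g(0)=1$, there is a unique $\kappa>0$ with $g(\kappa)=\alpha$. The two bounds give $1/(e\alpha)-1\le\kappa\le\lceil1/(e\alpha)\rceil$.

*Adaptive upper bound.* Fix integers $k\ge0$, $0\le t<K$ and $r\ge1$. In the first round, query every task $k$ times, and query a uniform subset of $t$ tasks once more. Let $R_{-j}$ be the largest absolute first-round response outside task $j$, or zero if there is none.

At most one task has an absolute response above its own $R_{-j}$. Query that task $r$ more times and return $[-R',R']$ for it, where $R'$ is the largest new absolute response. For every other task return $[-R_{-j},R_{-j}]$. All sets are finite, and at most $kK+t+r$ queries are used.

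Fix $j$. By the rank bound, the probability that $j$ enters the second round and is then missed is at most $1/(r+1)$. If $t=0$, conditioning on $R_{-j}$ bounds the remaining error by $g(k)$.

If $t\ge1$, generate the first round in two steps. First give the extra queries to a uniform $t$-subset of the other tasks, and let $R^*$ be the largest absolute response outside $j$. Then, independently with probability $t/K$, discard a uniformly chosen extra query and give one to $j$. The resulting subset is uniform. The value $R^*$ is independent of $N_j$ and of the responses of $j$, and $\mathbb P(R_{-j}\ne R^*)\le(t/K)(1/t)$. The total error is therefore at most

$$g(k+t/K)+\frac{\mathbf 1\{t\ge1\}}K+\frac1{r+1}. \tag{10}$$

Convexity gives $g(\kappa+v)\le\alpha-cv$ for $v\in[0,1]$, where $c=\alpha-g(\kappa+1)>0$. Take $r=\lceil\sqrt K\rceil$ and $kK+t=\lceil\kappa K+2\sqrt K/c\rceil$. For large $K$, (10) is at most $\alpha$. Hence $B^*\le\kappa K+O(\sqrt K)$.

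At $\alpha=0.1$, the choice $k=4$, $t=0$, $r=55$ gives error at most $256/3125+1/56<0.1$ for every $K$.

*Adaptive lower bound.* Take an honest procedure with $V_a=0$ for all $a$, and write its budget as $\kappa K+b$. In Lemma 7, use decoys uniform on $[-m,m]$ and let $m\to\infty$. Then $z_j\to1$ almost surely, so

$$\epsilon\,\mathbb E_a(1-\epsilon)^{N_j}\le\alpha\qquad\text{for all }a,\ j,\ \epsilon. \tag{11}$$

Jensen's inequality gives $g(\mathbb E_aN_j)\le\alpha$, that is, $\mathbb E_aN_j\ge\kappa$. It follows that $b\ge0$ and that $\mathbb E_aN_j\le\kappa+b$ for all $a$ and $j$.

At the all-zero configuration $\mathbf 0$, some task $j$ has $\mathbb E_{\mathbf 0}N_j\le\kappa+b/K$. Choose $\epsilon$ with $g(\kappa,\epsilon)=\alpha$. Since $\kappa>0$, we have $\epsilon>\alpha$. Apply Lemma 10 to this $j$ and $\epsilon$.

Until a nonzero response appears, the run agrees with the run at $\mathbf 0$. So $p=\mathbb P(N'=0)$ equals $\mathbb E_{\mathbf 0}(1-\epsilon)^{N_j}$. Jensen's inequality, the Lipschitz bound and (11) give

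$$\alpha-b/K\le\epsilon p\le\alpha.$$

By Cauchy–Schwarz and $\mathbb EN'\le\kappa+b$,

$$\mathbb E\frac{\mathbf 1\{N'\ge1\}}{N'+1}\ge\frac{(1-p)^2}{\kappa+b+1}.$$

As $F=1$ almost surely, Lemma 10 yields

$$\alpha+\eta\ \ge\ \alpha-\frac bK+\frac{(\epsilon-\alpha)^2}{\epsilon(\kappa+b+1)}.$$

Letting $\eta\to0$ gives $b(\kappa+b+1)\ge K(\epsilon-\alpha)^2/\epsilon$. Hence $b\ge(\epsilon-\alpha)\sqrt{K/\epsilon}-\kappa-1$.

*Nonadaptive queries.* Here the law of $N_j$ does not depend on the configuration. Lemma 10 with $\epsilon=1$ and $\eta\to0$ gives $\mathbb E[1/(N_j+1)]\le\alpha$. By Jensen's inequality, $\mathbb EN_j\ge1/\alpha-1$, and summing over $j$ gives the lower bound. If $1/\alpha$ is an integer, query each task $1/\alpha-1$ times and return the smallest interval centered at zero that contains its responses. This procedure is honest by the rank bound. □
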